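# Search-Free Score Estimators for Diffusion Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion and consistency models are trained on a noisy one-sample estimate of the score. Existing methods reduce this noise with large reference batches or a nearest neighbour search, and neither is cheap on every dataset. We show that training needs neither. For any $N$ points in any dimension $d$, we construct an estimator which reads only a precomputed list of neighbours of the example being noised. Relative to the one-sample variance, its mean squared error is $\varepsilon$ and its squared bias is $\delta$. It runs in time $d(\log N)^{O(\kappa)}$, where $\kappa=\varepsilon^{-1}\log(2\varepsilon/\delta)$. We prove that this exponent is optimal up to a factor of $\log\log N$: in the worst case, every estimator needs $\exp(\Omega(\min\{\kappa,\log N\}))$ inner products with the noisy input. Exactly unbiased estimators need $N^{1-\varepsilon-o(1)}$, and estimators which are not told the noised example need $\Omega(N/\log N)$.

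## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) and consistency models (Song et al., 2023) are trained against the score of a noised training set. This score has a closed form, but evaluating it takes a pass over all $N$ examples. Training therefore relies on the one example which generated the noisy input. We call this example the *source*. The resulting estimate is free and unbiased, but noisy.

Stable target fields (STF; Xu et al., 2023) reduce the noise by averaging the source with a uniformly drawn batch. Niedoba et al. (2024) obtain much smaller errors by importance sampling around the nearest neighbours of the noisy input. Their guarantees depend on the data, and they take the search as given. This leaves a basic question open: **what does an accurate score estimate cost when nothing is assumed about the dataset?** Related results are discouraging. At worst-case queries, softmax averages admit no nontrivial approximation in truly sublinear time unless the strong exponential time hypothesis fails, even after polynomial preprocessing (Haverbeck et al., 2026).

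Our work shows that training escapes this barrier, because its queries are Gaussian perturbations of a known source. We start from an exactly unbiased, low variance target whose Hermite expansion in the noise decays geometrically. Each coefficient of the expansion is an average over small tuples of neighbours of the source. A polylogarithmic number of tuples approximates it, whatever the dimension. These tuples are drawn once, before training, and reused for all later noise.

We also prove lower bounds. Together, our results determine the logarithm of the cost, jointly in error and bias, up to a factor of at most $O(\log\log N)$. Table 1 summarizes the comparison.

*Table 1. Likelihood-weighted error and squared bias (Section 2.1). Cost counts inner products with the noisy input. The third row is a worst-case lower bound. The other rows hold on every dataset.*

| Estimator | Cost | Error $\mathcal E$ | Squared bias $\mathcal B$ |
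|---|---|---|---|
| One sample | $0$ | $\log N$ | $0$ |
| STF | $n$ | $\log(N/n)$ | $0$ |
| Any method without the source | $M$ | $\ge N/(32M)-\log N$ | – |
| Ours | $(\log N)^{O(\kappa)}$ | $\le\varepsilon\log N$ | $\le\delta\log N$ |

## 2 Background

Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct, with $N\ge3$. Draw a uniform index $I$ and an independent $g\sim\mathcal N(0,\mathbf I)$, and set $z=x_I+tg$. The posterior and its mean are

$$p_t(j\mid z)\propto e^{-\|z-x_j\|^2/2t^2},\qquad \mu_t(z)=\sum_j p_t(j\mid z)\,x_j .$$

The score is $(\mu_t(z)-z)/t^2$, so it suffices to estimate $\mu_t(z)$. Logarithms are natural, and $c,C$ denote positive universal constants.

### 2.1 Measuring Estimator Error

A training estimator $\hat\mu$ may depend on $(I,z,t)$. Its error and squared bias are

$$\mathrm{MSE}(t)=\mathbb E\|\hat\mu-\mu_t(z)\|^2,\qquad \mathrm{Bias}^2(t)=\mathbb E\big\|\mathbb E[\hat\mu\mid z]-\mu_t(z)\big\|^2 .$$

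Their difference is the variance. We condition on $z$ alone because regression on $\hat\mu$ is minimized by $\mathbb E[\hat\mu\mid z]$. We combine noise levels with the likelihood weighting:

$$\mathcal E=\int_0^\infty \mathrm{MSE}(t)\,\frac{dt}{t^3},\qquad \mathcal B=\int_0^\infty \mathrm{Bias}^2(t)\,\frac{dt}{t^3}.$$

### 2.2 Monte Carlo Estimators

The one-sample estimator $\hat\mu=x_I$ has error $v(t)=\mathbb E\|x_I-\mu_t(z)\|^2$. The I-MMSE identity (Guo et al., 2005) states that $\int_0^\infty v(t)t^{-3}dt$ is the entropy of $x_I$. Rescaling $t$ gives

$$\int_0^\infty v(at)\,\frac{dt}{t^3}=a^2\log N\qquad(a>0).\tag{1}$$

Thus $\mathcal E=\log N$ on every dataset. STF with a batch of $n$ distinct points has $\mathcal B=0$ and $\mathcal E=\log(N/n)$ (Appendix A.1). To halve the one-sample error, it needs a batch of size $\sqrt N$.

## 3 Search-Free Score Estimators

### 3.1 A Smooth Unbiased Target

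Fix $0<\tau<t$ and let $\rho=\tau/t$. On its way from $x_I$ to $z$, the forward process passes through $y=x_I+\tau g'$, where $g'$ is standard Gaussian. Our ideal target is

$$Y=\mathbb E[\mu_\tau(y)\mid I,z].$$

To describe $Y$, fix $I=i$, set $a_j=(x_j-x_i)/\tau$, and define

$$\phi(g)=\log\sum_j e^{a_j\cdot g-\|a_j\|^2/2},\qquad F(g)=\nabla\phi(g)=\frac{\mu_\tau(x_i+\tau g)-x_i}{\tau}.$$

Let $F=\sum_{k\ge0}F_k$ be the decomposition of $F$ by Hermite degree.

**Lemma 3.1.** *We have $\mathbb E[Y\mid z]=\mu_t(z)$ and $\mathbb E\|Y-\mu_t(z)\|^2\le v(t)-v(\tau)$. Moreover,*

$$Y=x_I+\tau\sum_{k\ge0}\rho^kF_k(g),\qquad g=(z-x_I)/t.$$

*Proof.* See Appendix A.2.

By Equation (1), choosing $\tau=e^{-\varepsilon}t$ leaves an $O(\varepsilon)$ fraction of the one-sample variance. The terms of the series then decay like $e^{-\varepsilon k}$, independently of $N$ and $d$.

### 3.2 Neighbour Expansions

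The polynomial $F_k$ can have order $d^{k+1}$ coefficients, so we sample it instead of storing it. For $u,u'\in\mathbb C^d$, write $u\cdot u'=\sum_l u_lu'_l$, without conjugation. Define

$$h_0=1,\qquad h_1(u;g)=u\cdot g,\qquad h_{k+1}=(u\cdot g)\,h_k-k\,(u\cdot u)\,h_{k-1}.$$

Draw a standard Gaussian $g'$, and then draw $J_1,J_2,\dots$ independently from $p_\tau(\cdot\mid x_i+\tau g')$. These are the *neighbours* of $x_i$. With $\omega_m=\exp(2\pi\sqrt{-1}/m)$, set

$$u_m=\sum_{l=1}^m\omega_m^{\,l}\,a_{J_l}.\tag{2}$$

**Lemma 3.2.** *For every $m\ge1$ and every fixed $g$,*

$$F_{m-1}(g)=\frac1{m!}\,\mathbb E\big[u_m\,h_{m-1}(u_m;g)\big].$$

*Proof.* See Appendix A.3. The proof uses the cumulant formula of Good (1975).

The law of $u_m$ does not involve the query noise $g$, so its samples can be drawn in advance. Algorithm 1 keeps $K$ terms of the series and averages $n$ samples for each.

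> **Algorithm 1: Search-Free Score Estimator**
>
> **Table for $(i,\tau)$.** For $r=1,\dots,n$, draw $g'_r\sim\mathcal N(0,\mathbf I)$. Store $K$ independent indices from $p_\tau(\cdot\mid x_i+\tau g'_r)$ as row $r$.
>
> **Query $(i,z,t)$.**
> 1. Set $g=(z-x_i)/t$ and $\rho=\tau/t$.
> 2. For each $r\le n$ and $m\le K$, form $u_{r,m}$ from row $r$ by Equation (2).
> 3. Set $\displaystyle\hat\mu=x_i+\frac{\tau}{n}\sum_{r=1}^n\sum_{m=1}^K\frac{\rho^{m-1}}{m!}\operatorname{Re}\big[u_{r,m}\,h_{m-1}(u_{r,m};g)\big]$.
> 4. Return $(\hat\mu-z)/t^2$.

A query takes $O(nK^2d)$ arithmetic operations. For $K=2$, the estimate is a local mean plus a local covariance applied to $(z-x_i)/t^2$.

## 4 Estimator Performance

### 4.1 Analysis

Our first bound holds at each noise level. Bias is measured with the tables held fixed, so it includes the effect of reusing them throughout training.

**Theorem 4.1.** *For any dataset, any $0<\tau<t$ and any $n,K\ge1$, let $R=16(K+\log N)$ and*

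$$A=\rho^{2K}v(\tau)+\frac{(eKR)^K}{n}\Big(v(\tau)+\frac{\tau^2}{N}\Big).$$

*In expectation over the tables, Algorithm 1 satisfies*

$$\mathrm{Bias}^2(t)\le A,\qquad \mathrm{MSE}(t)\le2\big(v(t)-v(\tau)\big)+2A.$$

*Proof.* See Appendix C.1.

As $A$ shrinks, the only remaining error is the change in the optimal denoising loss between two adjacent noise levels. Integrating over $t$ gives our main result.

**Theorem 4.2.** *Let $0<\delta\le\varepsilon\le1$ and $\kappa=\varepsilon^{-1}\log(2\varepsilon/\delta)$. Every dataset of $N$ points in $\mathbb R^d$ has an estimator with*

$$\mathcal E\le\varepsilon\log N,\qquad \mathcal B\le\delta\log N,$$

*and query time $O(Md)$, where $M\le(\log N)^{C\kappa}$. It stores at most $M$ indices for each example and each level of a grid with ratio $e^{\varepsilon/16}$. The bounds hold in expectation over the tables, and simultaneously for some fixed realization of them.*

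*Proof.* See Appendix C.2.

For fixed $\varepsilon$ and $\delta$, an epoch of targets costs $Nd\cdot\operatorname{polylog}N$. No assumption is made on separation, norms or intrinsic dimension. Bias is much cheaper to remove than variance, since $\kappa$ is only logarithmic in $1/\delta$.

### 4.2 Optimality

We say that an estimator has *budget* $M$ if it observes $z$ only through $M$ inner products $c_1\cdot z,\dots,c_M\cdot z$. Each vector $c_r$ may depend on the earlier answers. The estimator knows $I$, $t$ and the whole dataset, and it has unlimited memory, randomness and computation.

Differences of squared distances from $z$ are affine in $z$. The model therefore covers STF, searches which compare distances, and Algorithm 1. Let $M^\star(N,\varepsilon,\delta)$ be the least budget which achieves $\mathcal E\le\varepsilon\log N$ and $\mathcal B\le\delta\log N$ on every dataset of $N$ points, in every dimension.

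**Theorem 4.3.** *There are universal constants $\varepsilon_0>0$ and $N_0$ such that the following holds. Let $0<\delta\le\varepsilon\le\varepsilon_0$, let $N\ge N_0$ be a power of two, and let $\bar\kappa=\min\{\kappa,\log N\}$. Then*

$$c\,\bar\kappa\ \le\ \log M^\star(N,\varepsilon,\delta)\ \le\ C\,\bar\kappa\,\log\Big(2+\frac{\log N}{\bar\kappa}\Big).$$

*Proof.* See Appendix C.3 for the upper bound and Appendices C.4 and C.5 for the lower bound.

Both factors of $\kappa$ in Theorem 4.2 are therefore necessary. Taking $\delta=\varepsilon$ gives a statement about error alone. For $2\le M\le N^c$ and $r=\log N/\log M$, the best worst-case error lies between $cr$ and $Cr\log(2+r)$. In particular, a budget of $N^\gamma$ gives an error bounded independently of $N$, while STF retains $(1-\gamma)\log N$. The upper bound of Theorem 4.3 counts inner products only. The running time we prove is that of Theorem 4.2.

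When bias is forbidden, we obtain the exact exponent.

**Theorem 4.4.** *Fix $0<\theta\le1/2$. On $N$ orthonormal points, every estimator with budget at most $N^{1-\theta}$ and $\mathcal B\le N^{-\theta}$ has $\mathcal E\ge(\theta-o(1))\log N$ as $N\to\infty$.*

*Proof.* See Appendix C.6.

STF attains this bound, so it is asymptotically minimax optimal among unbiased estimators in this range. Accepting a small bias is what reduces the cost from polynomial to polylogarithmic.

## 5 Diffusion and Consistency Training

**Effect of the bias.** Let $D$ be the regression minimizer $\mathbb E[\hat\mu\mid z]$, projected onto the convex hull of the data. The projection can only move it closer to $\mu_t$. Run the reverse SDE from the marginal at time $T$ down to $t_{\min}>0$, once with $D$ and once with $\mu_t$. The drifts differ by the bounded function $2(D-\mu_t)/t$, and the squared diffusion coefficient is $2t$. By Girsanov's theorem,

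$$\mathrm{KL}(\text{exact}\,\|\,\text{learned})\le\int_{t_{\min}}^T\mathbb E\|D-\mu_t\|^2\,\frac{dt}{t^3}\le\mathcal B .$$

For example, take $\varepsilon=(\log\log N)^3/\log N$ and $\delta=(\log N)^{-2}$. Queries then take time $N^{o(1)}d$, the divergence is at most $1/\log N$, and the error falls from $\log N$ to $(\log\log N)^3$. STF at the same cost retains $(1-o(1))\log N$.

**Consistency training.** An Euler step from $t$ to $t'$ which uses $\hat\mu$ differs from the exact-score step by $(1-t'/t)^2\,\mathrm{MSE}(t)$ in mean square. Theorem 4.1 bounds this at each level of the schedule.

**Preprocessing.** The range $[t_{\min},T]$ uses $O(1+\varepsilon^{-1}\log(T/t_{\min}))$ grid levels. Brute force builds the tables in time $O(N^2Md)$ per level. Appendix A.1 reduces this to $O(N^{2-\varepsilon}Md)$, with $\mathcal E\le4\varepsilon\log N$ and the same bias bound.

## 6 Diffusion Sampling

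During sampling, no source is available. The nearest neighbour estimator of Niedoba et al. (2024) does not use one, which is why it can integrate the probability flow ODE. This generality is expensive in the worst case.

**Theorem 6.1.** *On $N\ge4$ orthonormal points, every estimator with budget $M\ge1$ which is not given $I$ has $\mathcal E\ge N/(32M)-\log N$.*

*Proof.* See Appendix C.7.

Merely matching the one-sample estimator thus requires $M\ge N/(64\log N)$. Conversely, if $J$ is a single posterior sample, then $(J,z)$ has the same law as $(I,z)$, and Algorithm 1 applies unchanged. Up to polylogarithmic work, the cost of estimating the score to fixed accuracy is therefore at most the cost of one posterior sample.

## 7 Related Work

**Variance Reduction for Score Targets.** Our problem and error measure follow Xu et al. (2023) and Niedoba et al. (2024). Yang et al. (2026) prove that the exchangeable form of STF is unbiased. Shang et al. (2026) retrieve a time-dependent subset of the data by a linear scan in a smaller space. Duston and Bui-Thanh (2026) fit local Gaussian proxies to precomputed neighbour sets. The link between the loss floor and entropy is known (Guo et al., 2005; Raju and Zhang, 2026), as is the martingale property behind Lemma 3.1 (Daras et al., 2023).

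**Retrieval for Softmax Averages.** Mussmann et al. (2017) combine top-$k$ search with uniform sampling. Zharkov et al. (2026) need only $O(1/\varepsilon^2)$ retrieved keys. Both methods make a search for each query, which ours avoids.

**Polynomial Approximation of Scores.** The closest structural work is by Gatmiry et al. (2024), who approximate Gaussian mixture scores by piecewise polynomials of polylogarithmic degree and obtain quasi-polynomial learning algorithms. Our polynomials are indexed by the source, have degree independent of $N$ and $d$ at fixed accuracy, and are sparse. We sparsify by Maurey's sampling argument (Pisier, 1981). Appendix C.3 follows the hypercontractive approach to junta theorems (Friedgut, 1998). Lemma C.1 and the proof of Theorem 6.1 adapt the adaptive sensing argument of Arias-Castro et al. (2013). Our hard datasets are products of planted random energy models (Derrida, 1981).

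## 8 Conclusions

We have shown that the empirical score of any dataset can be estimated for training, to any fixed relative accuracy, from polylogarithmically many precomputed neighbours. Our lower bounds show that the dependence on error and bias is nearly optimal, and that both the source and some bias are needed.

Several questions remain. A logarithmic factor separates the two sides of Theorem 4.3. Our lower bounds count inner products and use high-dimensional datasets, so they are not general running time bounds. Preprocessing is superlinear. Finally, our constants are large and we report no experiments, so the practical value of small orders $K$ remains to be tested.

## Impact Statement

This work is theoretical. Less noisy targets may reduce the computation needed for training. More accurate empirical scores may also affect the memorization of training data.

## References

- Arias-Castro, E., Candès, E., Davenport, M. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
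- Daras, G., Dagan, Y., Dimakis, A., Daskalakis, C. Consistent diffusion models. *NeurIPS*, 2023.
- Derrida, B. Random-energy model. *Phys. Rev. B*, 1981.
- Duston, A., Bui-Thanh, T. Variance-reduced diffusion sampling via target score identity. arXiv:2601.01594, 2026.
- Friedgut, E. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- Gatmiry, K., Kelner, J., Lee, H. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
- Good, I. J. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.
- Guo, D., Shamai, S., Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Haverbeck, L., et al. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
- Ho, J., Jain, A., Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
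- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Mussmann, S., Levy, D., Ermon, S. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. arXiv:1707.03372, 2017.
- Niedoba, M., et al. Nearest neighbour score estimators for diffusion generative models. *ICML*, 2024.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Raju, A., Zhang, K. The loss floor of denoising score matching. arXiv:2608.23916, 2026.
- Shang, X., Sun, P., Lin, J., Shen, Z. Fast and scalable analytical diffusion. arXiv:2602.16498, 2026.
- Song, Y., et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Song, Y., Dhariwal, P., Chen, M., Sutskever, I. Consistency models. *ICML*, 2023.
- Xu, Y., Tong, S., Jaakkola, T. Stable target field for reduced variance score estimation in diffusion models. *ICLR*, 2023.
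- Yang, D., et al. Stable Velocity: A variance perspective on flow matching. *ICML*, 2026.
- Zharkov, S., Singal, K., Padaki, A., Andoni, A. Attention via black-box vector search. arXiv:2610.10135, 2026.

# Appendices

## A Derivations

We write $\|\cdot\|_2$ for the $L^2$ norm under the standard Gaussian measure, and $f_k$ for the degree-$k$ Hermite component of $f$. We use the following standard facts (Janson, 1997).

- **Mehler's formula.** For $0\le a\le1$, $\ \mathbb E_{g''}f(ag+\sqrt{1-a^2}\,g'')=\sum_ka^kf_k(g)$.
- **Derivatives.** We have $\nabla(f_k)=(\nabla f)_{k-1}$ and $\|\nabla f_k\|_2^2=k\|f_k\|_2^2$. Consequently $\operatorname{Var}f\le\|\nabla f\|_2^2$, which is the Poincaré inequality.
- **Hypercontractivity.** For scalar $f$ and $r\ge2$, $\ \|f_k\|_2\le(r-1)^{k/2}\|f\|_{L^{r/(r-1)}}$.

### A.1 Subsampled Estimators

Let $S$ be a random set containing $I$, with $(I,S)$ independent of $g$ and with $I$ uniform on $S$ given $S$. Then $\mu^S=\mathbb E[x_I\mid z,S]$ is the posterior mean of the dataset restricted to $S$. The tower property gives $\mathbb E[\mu^S\mid z]=\mu_t$, and orthogonality gives

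$$\mathbb E\|\mu^S-\mu_t\|^2=v(t)-\mathbb E\|x_I-\mu^S\|^2 .$$

Applying Equation (1) to both datasets,

$$\mathcal E(\mu^S)=\log N-\mathbb E\log|S|.\tag{3}$$

STF is the case in which $S$ consists of $I$ and $n-1$ other uniformly chosen indices.

For faster preprocessing, split the data into $\lfloor N^\varepsilon\rfloor$ groups of nearly equal size. Apply Theorem 4.2 within each group, using the exact sum for groups of fewer than three points. This costs $O(N^{2-\varepsilon}Md)$ per level.

Let $S$ be the group of $I$. The right side of Equation (3) is the entropy of $S$, which is at most $\varepsilon\log N$. The bound $\|\hat\mu-\mu_t\|^2\le2\|\hat\mu-\mu^S\|^2+2\|\mu^S-\mu_t\|^2$ gives $\mathcal E\le4\varepsilon\log N$. Since $\mu^S$ is unbiased, Jensen's inequality gives $\mathcal B\le\delta\log N$.

### A.2 The Smooth Target

Because $I\to y\to z$ is a Markov chain, $\mu_\tau(y)=\mathbb E[x_I\mid y,z]$. Therefore

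$$\mathbb E[\mu_\tau(y)\mid z]=\mu_t(z),\qquad \mathbb E\|\mu_\tau(y)-\mu_t(z)\|^2=v(t)-v(\tau).\tag{4}$$

In particular, $v$ is nondecreasing. The first two claims of Lemma 3.1 follow from the tower property and Jensen's inequality. Given $(I,z)$, the vector $g'$ has law $\mathcal N(\rho g,(1-\rho^2)\mathbf I)$, so Mehler's formula gives the series. ∎

We also need a bound on the tail of the series. For $0<a<1$,

$$\tau^2\sum_k(1-a^{2k})\,\mathbb E_I\|F_k\|_2^2\le v(\tau)-v(a\tau).\tag{5}$$

To see this, write $g'=ag_0+\sqrt{1-a^2}\,g_1$ with independent standard Gaussians. By Mehler's formula, the left side is the mean squared error of the best predictor of $\mu_\tau(y)$ from $(I,g_0)$. By Equation (4), the predictor $\mu_{a\tau}(x_I+a\tau g_0)$ has error equal to the right side.

### A.3 The Neighbour Expansion

The recurrence for $h_k$ is equivalent to

$$\sum_k\frac{\xi^k}{k!}h_k(u;g)=\exp\Big(\xi\,u\cdot g-\frac{\xi^2}{2}\,u\cdot u\Big).$$

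The real and imaginary parts of $h_k(u;\cdot)$ lie in the degree-$k$ Hermite space. That space is spanned by the $h_k(\theta;\cdot)$ with $\theta\in\mathbb R^d$. Multiplying two generating functions and taking expectations gives

$$\mathbb E_g\big[h_k(u;g)h_k(u';g)\big]=k!\,(u\cdot u')^k,\qquad \mathbb E_g|h_k(u;g)|^2=k!\,\|u\|^{2k}.\tag{6}$$

Fix $g'$ and $\theta\in\mathbb R^d$. The cumulants of $\theta\cdot a_{J_1}$ given $g'$ are $\chi_r=(\theta\cdot\nabla)^r\phi(g')$. The sum $\sum_{l=1}^m\omega_m^{lr}$ equals $m$ if $m$ divides $r$, and vanishes otherwise. By conditional independence, for small $\xi$,

$$\mathbb E\big[e^{\xi\,\theta\cdot u_m}\mid g'\big]=\exp\Big(\sum_{r\ge1}\frac{\xi^r\chi_r}{r!}\sum_{l=1}^m\omega_m^{lr}\Big)=1+\frac{m\chi_m}{m!}\,\xi^m+O(\xi^{m+1}).$$

Thus $\mathbb E[(\theta\cdot u_m)^m\mid g']=m\chi_m$, which is Good's formula. Differentiate in $\theta$ and average over $g'$. With $k=m-1$,

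$$\mathbb E\big[u_m(\theta\cdot u_m)^k\big]=m\,\mathbb E\big[(\theta\cdot\nabla)^kF\big].$$

Let $G(g)=\mathbb E[u_mh_k(u_m;g)]/m!$. By Equation (6),

$$\mathbb E_g[G\,h_k(\theta;\cdot)]=\frac1m\,\mathbb E\big[u_m(\theta\cdot u_m)^k\big]=\mathbb E\big[(\theta\cdot\nabla)^kF\big]=\mathbb E_g[F\,h_k(\theta;\cdot)].$$

The last step is Gaussian integration by parts, which applies because $F$ and all its derivatives are bounded. Since $G$ has pure degree $k$, it equals $F_k$. This proves Lemma 3.2. ∎

## B Extension to Generalized Diffusion Processes

Suppose that $z=s(t)(x_I+\sigma(t)g)$ with $s(t)>0$. Apply Algorithm 1 to $z/s(t)$ at noise level $\sigma(t)$, and return $(s(t)\hat\mu-z)/(s(t)\sigma(t))^2$. The posterior is unchanged by this rescaling, so all bounds hold with $\sigma$ in place of $t$. This covers variance preserving diffusion and linear flow matching.

## C Proofs

### C.1 Proof of Theorem 4.1

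For fixed tables, let $\Delta=\mathbb E\|\hat\mu-Y\|^2$. Lemma 3.1 and Jensen's inequality give

$$\mathrm{Bias}^2(t)\le\Delta,\qquad \mathrm{MSE}(t)\le2\big(v(t)-v(\tau)\big)+2\Delta.\tag{7}$$

Write $\hat\mu=x_I+\tau\sum_{k<K}\rho^k\hat F_k(g)$, where $\hat F_k$ has pure degree $k$. By orthogonality, $\Delta=\Delta_1+\Delta_2$, where

$$\Delta_1=\tau^2\sum_{k\ge K}\rho^{2k}\,\mathbb E_I\|F_k\|_2^2,\qquad \Delta_2=\tau^2\sum_{k<K}\rho^{2k}\,\mathbb E_I\|\hat F_k-F_k\|_2^2.$$

Since $\tau^2\,\mathbb E_I\|F\|_2^2=v(\tau)$, we have $\Delta_1\le\rho^{2K}v(\tau)$.

**Sampling error.** Let $W=\|a_{J_1}\|^2$. By Lemma 3.2, $\hat F_{m-1}$ averages $n$ independent unbiased copies. Minkowski's inequality gives $\mathbb E\|u_m\|^{2m}\le m^{2m}\,\mathbb EW^m$. Using Equation (6) and $m!\ge(m/e)^m$,

$$\mathbb E\|\hat F_{m-1}-F_{m-1}\|_2^2\le\frac{\mathbb E\|u_m\|^{2m}}{n\,m\,m!}\le\frac{e^mm^{m-1}}{n}\,\mathbb EW^m.\tag{8}$$

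**Neighbours are close.** Let $w_{ij}=\|x_i-x_j\|^2/\tau^2$. The term $j=i$ in the sum defining $\phi$ equals one. Hence

$$\Pr(J_1=j\mid I=i)\le\mathbb E\min\{1,e^{a_j\cdot g'-w_{ij}/2}\}\le\mathbb E\,e^{a_j\cdot g'/2-w_{ij}/4}=e^{-w_{ij}/8}.$$

For $m\le K$, the function $w^me^{-w/16}$ decreases on $w\ge R$. Also $e^{-R/16}\le1/N$. Therefore

$$\mathbb E\big[W^m\mathbf 1\{W>R\}\big]\le R^m\,\zeta(\tau),\qquad \zeta(\tau):=\frac1{N^2}\sum_{i,j}e^{-w_{ij}/16}\,\mathbf 1\{w_{ij}>R\}\le\frac1N.$$

Given $y$, the indices $I$ and $J_1$ are independent posterior samples, so $\mathbb EW=2v(\tau)/\tau^2$. It follows that $\mathbb E[W^m\mathbf 1\{W\le R\}]\le R^mv(\tau)/\tau^2$. Summing Equation (8) over $m\le K$,

$$\mathbb E\Delta_2\le\frac{(eKR)^K}{n}\big(v(\tau)+\tau^2\zeta(\tau)\big).\tag{9}$$

Together with Equation (7), this proves the theorem. ∎

### C.2 Proof of Theorem 4.2

Set

$$h=\frac{\varepsilon}{16},\qquad K=\Big\lceil\frac8\varepsilon\log\frac{8\varepsilon}{\delta}\Big\rceil,\qquad n=\Big\lceil\frac{72\,(eKR)^K}{\delta}\Big\rceil .$$

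Then $\kappa\le K\le26\kappa$, $\ 1/\delta\le e^K$ and $e^{-2hK}\le\delta/(8\varepsilon)\le1/8$. For each $t$, use the unique $\tau\in\{e^{h\ell}:\ell\in\mathbb Z\}$ in $(e^{-2h}t,e^{-h}t]$.

**Variance of the ideal target.** By Equation (1),

$$\int_0^\infty\big(v(t)-v(\tau)\big)\frac{dt}{t^3}\le(1-e^{-4h})\log N\le\frac\varepsilon4\log N .$$

**Truncation.** Apply Equation (5) with $a=e^{-h}$. For $k\ge K$ we have $1-a^{2k}\ge1/2$, so

$$\Delta_1\le2e^{-2hK}\big(v(t)-v(e^{-3h}t)\big).$$

By Equation (1),

$$\int_0^\infty\Delta_1\frac{dt}{t^3}\le12h\,e^{-2hK}\log N\le\frac\delta8\log N.\tag{10}$$

**Sampling.** Consider a pair of points at distance $D$. It contributes to $\zeta(\tau)$ only if $D>4\tau>t$. In that case $e^{-w_{ij}/16}\le16t^2/D^2$, whose integral against $dt/t$ over $(0,D)$ is $8$. Hence $\int\tau^2\zeta(\tau)t^{-3}dt\le8$. By Equation (9),

$$\int_0^\infty\mathbb E\Delta_2\frac{dt}{t^3}\le\frac{(eKR)^K}{n}(\log N+8)\le\frac\delta8\log N .$$

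Thus $\int\Delta\,t^{-3}dt\le(\delta/4)\log N$ in expectation, and so also for some realization of the tables. Equation (7) gives both claimed bounds.

**Cost.** If $K<\log N$, then $R\le32\log N$ and $M=nK^2\le(\log N)^{C\kappa}$. Otherwise we evaluate $\mu_t$ exactly, with $M=N\le e^K\le(\log N)^{C\kappa}$. ∎

### C.3 Proof of the Upper Bound in Theorem 4.3

A budget of $N$ computes $\mu_t$ exactly, so assume that $\kappa\le\log N$. Keep $h$, $K$ and $\tau$ from Appendix C.2.

For fixed $(i,\tau)$, let $\Sigma=\mathbb E[a_{J_1}a_{J_1}^\top]$. Let $P$ project onto its top $\min\{M,d\}$ eigenvectors, and let $Q=\mathbf I-P$. Then $\|Q\Sigma Q\|_{\rm op}\le\operatorname{tr}\Sigma/M$. The estimator

$$\tilde\mu=x_i+\tau\sum_{k<K}\rho^k\,\mathbb E[F_k(g)\mid Pg]$$

has budget $M$. Conditioning on $Pg$ preserves Hermite degree. Hence $\mathbb E\|\tilde\mu-Y\|^2=\Delta_1+\tilde\Delta_2$, where $\tilde\Delta_2$ is defined like $\Delta_2$ with $\mathbb E[F_k\mid Pg]$ in place of $\hat F_k$.

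The Jacobian $\nabla F_k$ is symmetric, because $F$ is a gradient. The Poincaré inequality in the variable $Qg$ therefore gives

$$\big\|F_k-\mathbb E[F_k\mid Pg]\big\|_2^2\le\|(\nabla F_k)Q\|_2^2=\|\nabla(QF_k)\|_2^2=k\,\|QF_k\|_2^2,$$

with the Frobenius norm on matrices.

Write $F=\sum_jp_ja_j$, where $p_j(g)=p_\tau(j\mid x_i+\tau g)$, and let $\bar p_j=\mathbb Ep_j=\Pr(J_1=j)$. Let $(H_\nu)$ be an orthonormal basis of the degree-$k$ Hermite space. Applying Cauchy–Schwarz in each unit direction gives

$$\|\mathbb E[QF\,H_\nu]\|^2\le\|Q\Sigma Q\|_{\rm op}\sum_j\frac{(\mathbb E[p_jH_\nu])^2}{\bar p_j}.$$

Sum over $\nu$. Since $0\le p_j\le1$, hypercontractivity gives $\|(p_j)_k\|_2^2\le(r-1)^k\,\bar p_j^{\,2-2/r}$. By concavity, $\sum_j\bar p_j^{\,1-2/r}\le N^{2/r}$. Taking $r=2+(\log N)/K$, we obtain for $k<K$

$$\|QF_k\|_2^2\le\frac{\operatorname{tr}\Sigma}{M}\,\Gamma,\qquad \Gamma=e^{2K}\Big(1+\frac{\log N}{K}\Big)^K.$$

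Finally, $\tau^2\,\mathbb E_I\operatorname{tr}\Sigma=2v(\tau)\le2v(t)$, so $\tilde\Delta_2\le2K^2\Gamma\,v(t)/M$. For $M=\lceil16K^2\Gamma/\delta\rceil$, its weighted integral is at most $(\delta/8)\log N$. Equations (7) and (10) give the required error and bias, and $\log M\le C\kappa\log(2+(\log N)/\kappa)$. ∎

### C.4 Lower Bounds for Orthonormal Points

In this section the dataset is the standard basis $e_1,\dots,e_q$ of $\mathbb R^q$. Put

$$b=\log q,\qquad \beta=1/t,\qquad s=\beta^2/2,\qquad w=z/t=\beta e_I+g.$$

The likelihood weighting becomes Lebesgue measure in $s$. With $\ell_j=e^{\beta w_j-s-b}$, the posterior mean is the vector $p$ with entries $p_j=\ell_j/\sum_l\ell_l$. We write $\hat p$ for the estimate.

Given $I$, the $\ell_j$ are independent, and $\log\ell_I\sim\mathcal N(s-b,2s)$. For $j\ne I$, a Gaussian change of measure gives

$$\mathbb E[q\ell_j\,f(\ell_j)]=\mathbb Ef(\ell_I).\tag{11}$$

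Consequently, the truncated sum $Z_a=\sum_{j\ne I}\ell_j\mathbf 1\{\ell_j\le a\}$ satisfies

$$\mathbb EZ_a=(1-1/q)\Pr(\ell_I\le a),\qquad \operatorname{Var}Z_a\le a\,\mathbb EZ_a.\tag{12}$$

The *transcript* $\mathcal T$ of an estimator consists of its side input, its random seed and the answers it receives.

**Lemma C.1.** *Fix the side input of an estimator with budget $M$. Let $\mathsf P$ and $\mathsf Q_j$ be the laws of its transcript when $w\sim\mathcal N(\nu,\mathbf I)$ and $w\sim\mathcal N(\nu+\beta e_j,\mathbf I)$, respectively. Then $\sum_j\mathrm{KL}(\mathsf P\|\mathsf Q_j)\le sM$.*

*Proof.* By Gram–Schmidt, we may assume that the query vectors $c_r$ are orthonormal. Given the past, $c_r\cdot w$ is then Gaussian with variance one. Its means under the two laws differ by $\beta\,c_r\cdot e_j$. The chain rule gives $\mathrm{KL}(\mathsf P\|\mathsf Q_j)=s\,\mathbb E_{\mathsf P}\sum_r(c_r\cdot e_j)^2$. Summing over $j$ proves the claim. ∎

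For $\lambda\ge1$, we test the estimator against the vector $\psi$ with entries $\psi_j=\mathbf 1\{e^{-\lambda}\le\ell_j\le1\}$. Define

$$\alpha=\mathbb E\psi_I,\qquad \alpha'=\mathbb E[(1-p_I)\psi_I],\qquad \eta^2=\frac{16e^{2\lambda}+4sMe^\lambda}{q}.$$

**Lemma C.2.** *Every estimator with budget $M$ satisfies*

$$\alpha'\le\eta+(\sqrt\alpha+\eta)\sqrt{\mathrm{MSE}(t)}+\sqrt{2e^\lambda\alpha\,\mathrm{Bias}^2(t)}.$$

*Proof.* Since $p$ is the posterior, $\mathbb E[p\cdot\psi]=\mathbb E\psi_I$. Hence $\mathbb E\sum_{j\ne I}p_j\psi_j=\alpha'$, and

$$\alpha'=\mathbb E[(\hat p_I-p_I)\psi_I]-\mathbb E[(\hat p-p)\cdot\psi]+\mathbb E\sum_{j\ne I}\hat p_j\psi_j.$$

The first term is at most $\sqrt{\alpha\,\mathrm{MSE}(t)}$.

For the second term, Equation (11) gives $\mathbb E\psi_j\le e^\lambda\alpha/q$ for $j\ne I$, so $\mathbb E\|\psi\|^2\le2e^\lambda\alpha$. Because $\psi$ is a function of $z$, this term is at most $\sqrt{2e^\lambda\alpha\,\mathrm{Bias}^2(t)}$ in absolute value.

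For the third term, condition on $I=i$ and use Lemma C.1 with $\nu=\beta e_i$. For $j\ne i$, let

$$X_j=\mathbb E[\psi_j\mid\mathcal T],\qquad \Lambda_j=\frac{d\mathsf Q_j}{d\mathsf P}=\mathbb E[q\ell_j\mid\mathcal T].$$

Since $\psi_j\le e^\lambda\ell_j$, we have $X_j\le\min\{1,e^\lambda\Lambda_j/q\}$. If $\Lambda_j>4$, then $\Lambda_j\le4(\sqrt{\Lambda_j}-1)^2$. Thus in all cases

$$X_j^2\le\frac{16e^{2\lambda}}{q^2}+\frac{4e^\lambda}{q}\big(\sqrt{\Lambda_j}-1\big)^2.$$

The inequality $1-x\le-\log x$ gives

$$\mathbb E\big(\sqrt{\Lambda_j}-1\big)^2=2\,\mathbb E\big(1-\sqrt{\Lambda_j}\big)\le\mathrm{KL}(\mathsf P\|\mathsf Q_j).$$

Hence $\mathbb E\sum_{j\ne I}X_j^2\le\eta^2$. The estimate is a function of $\mathcal T$, and $\|p\|\le1$. The third term therefore equals $\mathbb E\sum_{j\ne I}\hat p_jX_j\le\eta\,(1+\sqrt{\mathrm{MSE}(t)})$. ∎

**Lemma C.3.** *There are universal $b_0,c_0>0$ such that, if $b\ge b_0$, $M\le\sqrt q$ and $1\le\lambda\le b/4$, then every estimator with budget $M$ satisfies $\mathcal E+e^\lambda\mathcal B\ge c_0\lambda$.*

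*Proof.* Consider $s\in[b-\lambda-\sqrt b,\,b]$. This interval lies in $[b/2,b]$ when $b\ge16$.

The standard deviation of $\log\ell_I$ is between $\sqrt b$ and $\sqrt{2b}$, and its mean is within $\sqrt b$ of $[-\lambda,0]$. So $[-\lambda,0]$ contains an interval of length $\min\{\lambda,\sqrt b\}$ within two standard deviations of the mean. Therefore

$$\alpha\ge c\min\{1,\lambda/\sqrt b\}.$$

Since $s\le b$, Equation (12) gives $\mathbb EZ_1\ge1/4$. The Paley–Zygmund inequality then gives

$$\Pr(Z_1\ge1/8)\ge\frac14\cdot\frac{\mathbb EZ_1}{1+\mathbb EZ_1}\ge\frac1{20}.$$

This event is independent of $\ell_I$. When it occurs and $\psi_I=1$, we have $1-p_I\ge1/9$. Hence $\alpha'\ge\alpha/180$.

Next, $\eta^2\le16e^{-b/2}+4be^{-b/4}$, while $\alpha\ge c/\sqrt b$. For large $b_0$ we thus have $\eta\le\alpha/360$. Lemma C.2 now yields

$$\alpha\le C\big(\mathrm{MSE}(t)+e^\lambda\,\mathrm{Bias}^2(t)\big).$$

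Integrate over the chosen interval, and use $(\lambda+\sqrt b)\min\{1,\lambda/\sqrt b\}\ge\lambda$. ∎

### C.5 Proof of the Lower Bound in Theorem 4.3

Let $c_1=c_0/9$. Let $q$ be the largest power of two with $b=\log q\le\min\{c_1\kappa,\log N\}$. Since $\kappa\ge(\log2)/\varepsilon$, small $\varepsilon_0$ and large $N_0$ ensure that

$$b\ge\max\{b_0,4\},\qquad b\ge\tfrac12\min\{c_1\kappa,\log N\}.$$

Put $r=\lfloor(\log N)/b\rfloor\ge(\log N)/(2b)$. Our dataset is the Cartesian product of $r$ copies of the standard basis of $\mathbb R^q$ and one copy of the standard basis of $\mathbb R^{N/q^r}$. It has $N$ points.

Suppose that an estimator with budget $M\le\sqrt q$ achieves $\mathcal E\le\varepsilon\log N$ and $\mathcal B\le\delta\log N$. The blocks of $(I,z)$ are independent, and each block of $\mu_t$ depends only on the same block of $z$.

For any one of the first $r$ blocks, we obtain an estimator for that block by simulating all the others. It has budget $M$, and its error is that block's share of the full error. By Jensen's inequality, its squared bias is at most that block's share of the full squared bias. Summing Lemma C.3 over the blocks gives

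$$\varepsilon+e^\lambda\delta\ge\frac{c_0\lambda}{2b}\qquad(1\le\lambda\le b/4).$$

Choose $\lambda=\min\{b/4,\ \max\{1,\log(2\varepsilon/\delta)\}\}$. Then $e^\lambda\delta\le3\varepsilon$, so $8\varepsilon b\ge c_0\lambda$. There are two cases.

- If $\lambda=b/4$, then $\varepsilon\ge c_0/32$. This is false once $\varepsilon_0<c_0/32$.
- Otherwise $\lambda\ge\log(2\varepsilon/\delta)=\varepsilon\kappa$, so $8b\ge c_0\kappa$. This contradicts $b\le c_0\kappa/9$.

Therefore $\log M^\star>b/2\ge c\,\bar\kappa$. ∎

### C.6 Proof of Theorem 4.4

Use Appendix C.4 with $q=N$. Fix $0<\gamma<\theta/4$, set $\lambda=(\theta-\gamma)b$, and consider

$$s\in[\,b-\lambda+\gamma b,\ b-\gamma b\,].$$

All limits below are uniform on this interval.

With probability $1-o(1)$, we have $-\lambda\le\log\ell_I\le-\gamma b/2$. For $a=e^{-\gamma b/2}$, Equation (12) and Chebyshev's inequality give $Z_a\ge1/2$ with probability $1-o(1)$. On these two events, $\psi_I=1$ and $p_I\le2a$. Hence $\alpha'=1-o(1)$.

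Since $\theta\le1/2$, we also have $\eta^2\le16e^{-2\gamma b}+4be^{-\gamma b}=o(1)$. Lemma C.2 becomes

$$1-o(1)\le(1+o(1))\sqrt{\mathrm{MSE}(t)}+\sqrt{2e^\lambda\,\mathrm{Bias}^2(t)}.$$

Take $L^2$ norms over the interval, whose length is $(\theta-3\gamma)b$. Because $e^\lambda\mathcal B\le e^{-\gamma b}$, we obtain $\mathcal E\ge(\theta-3\gamma-o(1))\,b$. Letting $\gamma\to0$ proves the theorem. ∎

### C.7 Proof of Theorem 6.1

Use Appendix C.4 with $q=N$, and apply Lemma C.1 with $\nu=0$. Because the estimator is not given $I$, the law $\mathsf Q_j$ is that of its transcript when $I=j$.

Let $\tilde p$ be the projection of $\hat p$ onto the probability simplex. By the inequalities of Pinsker and Jensen,

$$\mathbb E\tilde p_I\le\frac1N\sum_j\Big(\mathbb E_{\mathsf P}\tilde p_j+\sqrt{\mathrm{KL}(\mathsf P\|\mathsf Q_j)/2}\Big)\le\frac1N+\sqrt{\frac{sM}{2N}}.$$

For $s\le N/(8M)$, this is at most $1/2$. Hence $\mathbb E\|\hat p-e_I\|^2\ge\mathbb E\|\tilde p-e_I\|^2\ge1/4$.

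The estimate is independent of $I$ given $z$, so $\mathrm{MSE}(t)=\mathbb E\|\hat p-e_I\|^2-v(t)$. Integrating over $0<s\le N/(8M)$ and applying Equation (1) gives $\mathcal E\ge N/(32M)-\log N$. ∎
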